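# How Many Cell Types Does an Optimal Population Need? Tuning-Width Diversity under Energy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurons that encode the same variable often differ widely in tuning width. We ask how a fixed budget of neurons and spikes should be divided among uniform Gaussian sub-populations, or cell types, to minimize the Minimum Mean Square Error (MMSE) of decoding. For a scalar stimulus the optimal division is unique and uses finitely many types. As the encoding time $T$ grows, their number is of exact order $\log^2T$. Their widths follow a scale-free law, in which each octave of widths emits $3\log2\approx2.08$ spikes per encoding window, whatever the model parameters. Far fewer types suffice for nearly optimal performance. With $M$ types the best error is of order $T^{-2}$ times the $M$-fold iterated logarithm of $T$, and we find the leading constant. To come within any fixed factor of the optimum, $\log^*T+O(1)$ types are necessary and sufficient. For multivariate stimuli, diversity of size brings no gain, whereas diversity of orientation makes the error decay exponentially, at a rate that we determine.

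## 1 Introduction

Optimality principles are often used to predict a single best tuning width for a sensory population. Recorded populations, however, commonly contain a broad range of widths. It is natural to ask whether minimizing decoding error calls for this diversity, and how many distinct widths it calls for.

Several works study tuning width through Fisher information. Zhang and Sejnowski (1999) relate the best common width to stimulus dimension, and Wilke and Eurich (2002) find that variability of widths can increase Fisher information. Ganguli and Simoncelli (2014) optimize a population in which width is a function of the preferred stimulus. For periodic tuning, Mathis et al. (2012) and Wei et al. (2015) optimize hierarchies of grid modules, taking the modular architecture as given.

Fisher information can be misleading when few spikes are available (Bethge et al., 2002), which motivates direct minimization of the MMSE. Yaeli and Meir (2010) do this for uniform Gaussian populations with a common width, and also consider two noisy modalities and widths that adapt over time. The closest work is Harel and Meir (2020), who optimize a homogeneous multivariate population under neuron-level and population-level energy constraints. In an appendix they derive the MMSE of $M$ sub-populations and use it to compare prescribed pure and conjunctive codes. As far as we know, the optimal number of sub-populations and the optimal distribution of their widths have not been studied in this model.

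In this work, we keep the model and both constraints, and optimize the composition of the population. Discreteness of the optimum follows from the analyticity argument that Smith (1971) introduced for channel capacity. Most of our effort goes into counting the types. Our lower bound ends with a rank argument in the manner of Ma et al. (2024) and Wang et al. (2025). Our upper bound uses zeros of an analytic function, as in Dytso et al. (2020). Each also requires an integral identity specific to the present model, and together they give matching orders.

**Main results**: *(i)* For a scalar stimulus the optimal population is unique and has finitely many types, and a single type when the spike budget is small. *(ii)* Asymptotically, each additional type replaces the normalized error by its logarithm. *(iii)* The optimal widths obey a scale-free law with a universal constant. *(iv)* The optimal number of types is of order $\log^2T$. *(v)* For multivariate stimuli, a single size is optimal for any fixed tuning shape, while $M$ freely shaped types achieve the error exponent $(1-1/M)\bar r$, where $\bar r$ bounds the population rate.

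## 2 Setting and notation

### 2.1 Uniform-Gaussian coding with several cell types

A static stimulus $X\sim\mathcal N(\mu_0,\Sigma_0)$ in $\mathbb R^m$, with $\Sigma_0$ positive definite, is observed for time $T$. Given $X=x$, the spikes of the different types form independent marked Poisson processes. Type $j$ has rate-density

$$\lambda_j(x;\theta)=h_j\exp\left(-\tfrac12(x-\theta)^{\mathsf T}R_j(x-\theta)\right),$$

where $\theta\in\mathbb R^m$ is the preferred stimulus and $R_j$ is positive definite. Its total rate $r_j=h_j\sqrt{(2\pi)^m/\det R_j}$ does not depend on $x$. The spike counts $N_j$ are therefore independent Poisson variables with means $n_j=r_jT$.

Each spike multiplies the likelihood by a Gaussian factor of precision $R_j$. As in Harel and Meir (2020, appendix B), this gives

$$\epsilon_{\rm MMSE}=\mathbf E\operatorname{tr}\Big(\Sigma_0^{-1}+\sum_jN_jR_j\Big)^{-1}.\tag{1}$$

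### 2.2 Energy constraints

We minimize (1) subject to

$$\sum_jh_j\le\bar h,\qquad\sum_jr_j\le\bar r.\tag{2}$$

For one type these are the constraints of Harel and Meir. A rate-density is the peak rate of a neuron times the density of preferred stimuli, so the first constraint shares a fixed stock of neurons among the types. The second limits the expected number of spikes to $\bar n=\bar rT$.

Let $\epsilon_M$ be the infimum of (1) over populations with at most $M$ types, and let $\epsilon_\infty=\inf_M\epsilon_M$. Logarithms are natural. We write $\log^{(M)}$ for the $M$-fold iterate, and $\log^*x$ for the least $M$ with $\log^{(M)}x\le1$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Closed-form computation of estimation error

Until section 4.4 we take $m=1$, with prior variance $\sigma^2$ and widths $\alpha_j=R_j^{-1/2}$. Define

$$\ell=\frac1{\sqrt{2\pi}\,\bar hT},\qquad L=\frac\sigma\ell,\qquad s_j=\frac{\ell^2}{\alpha_j^2},\qquad\nu=\sum_jn_j\delta_{s_j}.$$

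Since $h_j/\bar h=n_j\sqrt{s_j}$, the constraints become

$$\int\sqrt s\,d\nu\le1,\qquad\nu(0,\infty)\le\bar n.\tag{3}$$

We call $\int\sqrt s\,d\nu$ the *cost* of $\nu$. We allow any positive measure satisfying (3), so a continuum of widths is admissible.

The posterior variance is $\ell^2/P$, where $P$ is $L^{-2}$ plus the sum of the points of a Poisson process with intensity $\nu$. Its Laplace transform is

$$w(t):=\mathbf Ee^{-tP}=e^{-\psi(t)},\qquad\psi(t)=\frac t{L^2}+g_\nu(t),\qquad g_\nu(t)=\int(1-e^{-st})\,d\nu(s).$$

Consequently

$$\epsilon_{\rm MMSE}=\ell^2\mathcal E(\nu),\qquad\mathcal E(\nu)=\mathbf E\frac1P=\int_0^\infty w(t)\,dt.\tag{4}$$

This is a convex function of $\nu$. Fisher information, by comparison, is proportional to $\int s\,d\nu$ and is unbounded under (3).

All asymptotic statements for $m=1$ refer to the regime

$$L\to\infty,\qquad\bar n\ge4\log L.\tag{5}$$

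It includes $T\to\infty$ with $\bar h,\bar r,\sigma$ fixed, where $L$ is proportional to $T$.

## 4 Optimal encoding

The claims in this section are proved in appendix A.

### 4.1 MMSE-optimal univariate tuning

The expected reduction in error from one extra spike of precision $s$ is

$$F(s)=\mathbf E\Big[\frac1P-\frac1{P+s}\Big]=\int_0^\infty(1-e^{-st})w(t)\,dt.$$

As in the equivalence theorem of optimal design (Kiefer and Wolfowitz, 1960), at an optimum no spike is worth more than its price in the two resources.

**Claim 1.** *For every $L>0$ and $\bar n\in(0,\infty]$, the problem (3)–(4) has a unique solution $\nu$. It has a finite number $M^*$ of atoms, and all its widths are less than $\sigma$. There are $\kappa>0$ and $\eta\ge0$, with $\eta=0$ if $\bar n=\infty$, such that*

$$\rho(s):=\kappa\sqrt s+\eta-F(s)\ge0\quad(s>0),\qquad\rho=0\text{ at every atom}.\tag{6}$$

*If $\bar n<\log28\approx3.33$, then $M^*=1$.*

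### 4.2 Encoding with few cell types

A homogeneous population is silent with probability $e^{-n}$, and its normalized error is then $L^2$. To make this event harmless it must fire about $\log L^2$ spikes, which forces wide tuning. A small number of widely tuned neurons can provide the same protection more cheaply. The next claim shows that repeating this idea is optimal. Define

$$c_*=\inf\Big\{\int_0^\infty e^{-g_\nu(t)}dt:\int\sqrt s\,d\nu\le1\Big\}.$$

**Claim 2.** *In the regime (5):*

1. *For every fixed $M\ge1$, $\ \epsilon_M=(1+o(1))\,\ell^2\log^{(M)}(L^2)$.*
2. *$\epsilon_\infty=(c_*+o(1))\,\ell^2$, and $4\le c_*\le4\pi$.*
3. *For every fixed $K>1$, the least $M$ with $\epsilon_M\le K\epsilon_\infty$ is $\log^*L+O_K(1)$.*

In particular, every fixed number of types is eventually worse than the optimum by an unbounded factor.

### 4.3 Distribution and number of optimal widths

Suppose that equality held in (6) for all $s$, with $\eta=0$. Then $w$ would be proportional to $t^{-3/2}$, which corresponds to $d\nu=\frac32\,ds/s$, or $3\,d\alpha/\alpha$ spikes. A finite measure cannot have this form, but the optimum approaches it away from the two ends of its range.

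**Claim 3.** *In the regime (5), the optimal population has the following properties.*

1. *Its widths lie in $[c\ell,\sigma)$, and its expected spike count is $3\log L+O(1)$.*
2. *Fix $b>1$. If $\alpha/\ell\to\infty$ and $\alpha/\sigma\to0$, the expected number of spikes from neurons with widths in $[\alpha,b\alpha]$ tends to $3\log b$.*
3. *For large $L$, $\ c\log^2L\le M^*\le C\log^2L$.*

In terms of neurons rather than spikes, part 2 corresponds to a fraction $3\ell\,\alpha^{-2}d\alpha$ of the population at intermediate widths. The square in part 3 arises because there are of order $\log L$ octaves, and a typical octave holds of order $\log L$ types.

### 4.4 Multivariate tuning

**Claim 4.** *Let $m\ge2$.*

1. *If all $R_j$ are required to be multiples of one given matrix, a single type is optimal, for every $T$.*
2. *Without this restriction, for $M\ge1$ and $T\ge1$,*

$$\frac aT\,e^{-(1-1/M)\bar rT}\le\epsilon_M\le M\operatorname{tr}(\Sigma_0)\,e^{-(1-1/M)\bar rT},$$

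*where $a>0$ depends only on $m,\Sigma_0,\bar h,\bar r$.*

The upper bound is obtained in the limit of needle-shaped tuning, with a different orientation for each type. The exponent does not involve $\bar h$.

## 5 Discussion

For a scalar stimulus, the question in the title has two answers. The exact optimum has of order $\log^2L$ types, while $\log^*L+O(1)$ types come within any prescribed factor of it. Decoding error thus favors a wide range of widths, but barely distinguishes a dense set of scales from a sparse one. This should be kept in mind when comparing the scale-free law with data.

The results concern the continuous population model, which presumes that each type covers the stimulus space densely. A fixed finite population violates this assumption for very narrow tuning, including the needles of Claim 4. Large $L$ is therefore best interpreted as a large population in which each neuron rarely fires within the window.

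We have not determined $c_*$, or whether $M^*/\log^2L$ converges. Multivariate mixtures with bounded aspect ratio are also left open.

## A Proofs

### A.1 Proof of Claim 1

**Existence and uniqueness.** The measures $\sqrt s\,d\nu$ are sub-probabilities on $(0,\infty)$, so every feasible sequence has a vaguely convergent subsequence. Both constraints pass to the limit. The function $(1-e^{-st})/\sqrt s$ vanishes at $s=0$ and $s=\infty$, so $g_\nu$ converges pointwise. Dominated convergence gives a minimizer, which is clearly nonzero.

By strict convexity of the exponential, all minimizers have the same $g_\nu$. Its derivative is the Laplace transform of $s\,d\nu$, so the minimizer is unique.

**Optimality conditions.** The problem is convex and $\nu=0$ is strictly feasible. Hence there are multipliers $\kappa,\eta\ge0$, satisfying complementary slackness, for which $\nu$ minimizes $\mathcal E(\nu)+\int(\kappa\sqrt s+\eta)\,d\nu$. The second multiplier is absent when $\bar n=\infty$.

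Adding a small atom at $s$ gives $\rho(s)\ge0$. Multiplying $\nu$ by a constant near 1 gives $\int\rho\,d\nu=0$. Therefore

$$\rho=\rho'=0,\qquad\rho''\ge0\qquad\text{on }\operatorname{supp}\nu.\tag{7}$$

Since $F$ is strictly increasing, $\kappa>0$, and so the cost equals 1.

**Finiteness.** On the support, $2sF'(s)=\kappa\sqrt s\le F(s)\le L^2$. On the other hand,

$$2sF'(s)-F(s)=\mathbf E\frac{s(P-s)}{P(P+s)^2}>0\qquad(s\le L^{-2}).$$

The support is thus bounded and contained in $s>L^{-2}$, which means $\alpha<\sigma$. It is finite because $\rho$ is analytic on $(0,\infty)$ and not identically zero.

**Small budgets.** With $s=u^2$,

$$\frac{d^2}{du^2}\rho(u^2)=\mathbf E\frac{2(3s-P)}{(P+s)^3}.$$

The integrand is always at least $-1/(54s^2)$. For $s>L^{-2}$ it is at least $1/(2s^2)$ on the event of no spikes, which has probability at least $e^{-\bar n}>1/28$. So $\rho(u^2)$ is nonnegative and strictly convex on $u>1/L$, and has at most one zero there. ∎

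### A.2 Proof of Claim 2

Write $\mathcal E_M=\epsilon_M/\ell^2$, with $\mathcal E_0=L^2$.

**Removing a type.** Let $\nu\neq0$ be feasible and finitely supported, with error $E=\mathcal E(\nu)$. Let $n$ be its smallest mass, and let $\nu'$ be $\nu$ with that atom deleted. Conditioning on the silence of this type gives $E\ge e^{-n}\mathcal E(\nu')$. By Jensen's inequality,

$$\frac1E\le L^{-2}+\sum_j\frac{(n_j\sqrt{s_j})^2}{n_j}\le L^{-2}+\frac1n.$$

If $E\le\log L^2$ and $L$ is large, then $n\le E+\log2$, so $\mathcal E(\nu')\le2Ee^E$. If $E>\log L^2$, the same bound follows from $\mathcal E(\nu')\le L^2$. Thus, for large $L$ and all $M$,

$$\mathcal E_{M-1}\le2\mathcal E_Me^{\mathcal E_M}.$$

Induction gives the lower bound in part 1. The inequality also implies $2\mathcal E_{M-1}+2\le\exp(2\mathcal E_M+2)$, and hence

$$\log^*L\le M+\log^*(2\mathcal E_M+2).\tag{8}$$

**Adding a type.** Multiplying all precisions by $\beta^2\le1$ multiplies the cost by $\beta$ and the error by at most $\beta^{-2}$. Take a population of cost at most 1 and error at most $b$. Rescale it with $\beta=1/n$, and add an atom of mass $n$ at $\sqrt s=(1-\beta)/n$. The cost remains at most 1.

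For $k\ge1$ we have $\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}$. The count $N$ of the new type therefore satisfies $\mathbf E[N^{-1};N\ge1]\le n^{-1}+3n^{-2}$. Splitting according to whether $N=0$ bounds the new error by

$$\frac{n+3}{(1-1/n)^2}+n^2e^{-n}b.$$

Choose $n=\log b+2\log\log b$. There is an absolute $b_*\ge16$ such that, for $b\ge b_*$, this bound is at most $n+7\le2\log b\le b/2$.

Starting from the empty population, we obtain populations with $M$ types and errors at most $b_M$, where

$$b_0=L^2,\qquad b_{M+1}=\log b_M+2\log\log b_M+7\quad\text{as long as }b_M\ge b_*.$$

Their masses are at most $b_1+2b_2=(2+o(1))\log L$, so they are feasible. This proves the upper bound in part 1. Since $b_{M+1}/4\le\log(b_M/4)$, the error falls below $b_*$ after at most $\log^*L+C$ steps.

**The limit.** The compactness argument of A.1 and Fatou's lemma give $\liminf\epsilon_\infty/\ell^2\ge c_*$. The inequality $1-e^{-u}\le\sqrt{u/2}$ gives $c_*\ge4$. The measure $2e^{-4\pi s}ds/s$ has cost 1 and $g(t)=2\log(1+t/4\pi)$, which gives $c_*\le4\pi$.

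Fix a small $\beta>0$. By rescaling, choose $\nu_1$ of cost at most $1-\beta$, and then $t_1$ large, so that

$$\int_0^{t_1}e^{-g_{\nu_1}}dt<\frac{c_*+\beta}{(1-\beta)^2},\qquad e^{-g_{\nu_1}(t_1)}\frac{b_*}{\beta^2}<\beta.$$

Discretizing $\sqrt s\,d\nu_1$ finely enough preserves both inequalities. We may thus take $\nu_1$ finitely supported and independent of $L$.

Let $\nu_2$ be the last population constructed above, rescaled by $\beta$. Then $\nu_1+\nu_2$ is feasible for large $L$ and has at most $\log^*L+O_\beta(1)$ types. Moreover,

$$\mathcal E(\nu_1+\nu_2)\le\int_0^{t_1}e^{-g_{\nu_1}}dt+e^{-g_{\nu_1}(t_1)}\mathcal E(\nu_2)\le\frac{c_*+\beta}{(1-\beta)^2}+\beta.$$

Since $\beta$ is arbitrary, part 2 follows. Together with (8), so does part 3. ∎

### A.3 Bounds on the optimum, and Claim 3, part 1

In A.3–A.6, $L$ is large and $\nu$ is the optimum for $\bar n=\infty$, so $\eta=0$. Put

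$$Q(t)=\int ste^{-st}d\nu(s)=t\psi'(t)-t/L^2.$$

**Multiplier and support.** By (7) and integration by parts,

$$\frac\kappa2=\int sF'(s)\,d\nu\le\int_0^\infty t\psi'w\,dt=\mathcal E(\nu)\le4\pi.$$

Also $\kappa\ge F(1)\ge c$, because $\psi(t)\le t+\sqrt t$. At an atom, $\kappa\sqrt s=F(s)\le4\pi$. Hence $c\le\kappa\le C$, and the atoms lie in $(L^{-2},C]$.

**Upper bound on $w$.** Since $w$ decreases, $tw(t)/e\le F(1/t)\le\kappa t^{-1/2}$. Applying this at $t/2$ gives, for all $t>0$,

$$w(t)\le Ct^{-3/2}\exp\Big(-\frac t{2L^2}-\int(e^{-st/2}-e^{-st})\,d\nu\Big).\tag{9}$$

**Local mass.** Let $s$ be an atom, and set $n=\nu[s,2s]$. Put $\tau(u)=\min_{1\le a\le2}(e^{-au/2}-e^{-au})>0$. By (9),

$$\kappa=\frac{F(s)}{\sqrt s}\le C\int_0^\infty(1-e^{-u})u^{-3/2}e^{-n\tau(u)}du.$$

The right side tends to 0 as $n\to\infty$. So $\nu[s,2s]\le C$ for every atom $s$, and therefore for every $s$. Summing over dyadic intervals shows that $Q$ and $tQ'$ are uniformly bounded. It also gives an absolute $A$ such that $Q(t)\le\frac12$ whenever $[1/(At),A/t]$ contains no atom.

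**Lower bound on $w$.** For an atom $s$ and $0<\beta<1$, split the integral defining $F(s)$ at $\beta/s$ and $1/(\beta s)$. By (9),

$$\kappa\sqrt s\le C\sqrt{\beta s}+\frac{w(\beta/s)}{\beta s}.$$

A small absolute $\beta$ gives $w(\beta/s)\ge cs^{3/2}$. Since $t\psi'\le C$ on $(0,L^2]$, it follows that $t^{3/2}w(t)\ge c$ whenever $t\le L^2$ and $[1/(At),A/t]$ contains an atom.

At every other $t\le L^2$ we have $t\psi'\le\frac32$, so $t^{3/2}w$ has nonnegative derivative there. As $w(1)\ge e^{-2}$, we conclude that

$$c\le t^{3/2}w(t)\le C\qquad(1\le t\le L^2).\tag{10}$$

The local mass bound also gives $\psi(t)=\nu[1/t,\infty)+O(1)$ in this range. Hence

$$\nu[1/t,\infty)=\tfrac32\log t+O(1)\qquad(1\le t\le L^2).\tag{11}$$

The total mass is therefore $3\log L+O(1)$. So $\nu$ is feasible, and thus optimal, in the regime (5). This proves part 1. ∎

### A.4 The scale-free law: Claim 3, part 2

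We prove that, for an absolute $\gamma>0$,

$$\big|Q(t)-\tfrac32\big|\le C\big(t^{-\gamma}+(t/L^2)^\gamma\big)\qquad(t>0).\tag{12}$$

Let $\Lambda=\log L^2$, and let $d(x)$ be the distance from $x$ to the complement of $[0,\Lambda]$. Put

$$c_0=\frac\kappa{2\sqrt\pi},\qquad v(x)=\frac{e^{3x/2}w(e^x)}{c_0},\qquad D(x)=\tfrac32-Q(e^x).$$

Then $v'=(D-e^{x-\Lambda})v$. By A.3, the functions $v,v',D,D'$ are uniformly bounded on $\mathbb R$, and $v\ge c$ on $[0,\Lambda]$.

**Step 1: an inequality from optimality.** Write $z=-\log s$ and $k(x)=\exp(x/2-e^x)$, so that $\int k=\sqrt\pi$. Then

$$U(z):=\int(v(x)-1)k(x-z)\,dx=-\frac{\sqrt s\,\rho'(s)}{c_0}.$$

By (7), $U=0$ and $U'\ge0$ at every atom.

Fix $x_0\in[0,\Lambda]$ and $0<\delta\le\frac18$. Let

$$\omega(x)=\operatorname{sech}(\delta(x-x_0)),\qquad\chi(z)=\int\omega(\xi)k(\xi-z)\,d\xi.$$

Note that $|\omega'|\le\delta\omega$ and $|\omega''|\le\delta^2\omega$. The function $(\chi U)'$ is nonnegative at the atoms and has Lebesgue integral zero. Hence $\int(\chi U)'d\Delta\ge0$, where $\Delta$ is $\nu$, written in the variable $z$, minus $\frac32dz$.

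With $y$ defined by $e^y=e^x+e^\xi$, direct calculation gives

$$\int k(x-z)k(\xi-z)\,d\Delta(z)=-\frac{D(y)}{2\cosh\frac{x-\xi}2}.$$

By Fubini's theorem,

$$\iint\big[\omega(\xi)v'(x)+\omega'(\xi)(v(x)-1)\big]D(y)\,\frac{d\xi\,dx}{2\cosh\frac{x-\xi}2}\le0.\tag{13}$$

**Step 2: truncation.** Let $\Phi=\log v$ on $[0,\Lambda]$, extended continuously by constants, and let $V=e^\Phi$. Both are uniformly bounded and Lipschitz. Each of $v-V$, $v'-V'$ and $D-\Phi'$ is bounded by $Ce^{-d}$.

We have $e^{-d(x)}\le e^{-\delta d(x_0)/2}e^{\delta|x-x_0|/2}$ and $|y-\xi|\le|x-\xi|+\log2$. So replacing $v,D$ by $V,\Phi'$ changes (13) by at most $C\mathcal R$, where

$$\mathcal R=\delta^{-1}e^{-\delta d(x_0)/2}.$$

Now change variables from $\xi$ to $y>x$, and put $a=e^{x-\xi}=(e^{y-x}-1)^{-1}$. The measure in (13) becomes $\sqrt a\,dy\,dx$. Thus $I_1+I_2\le C\mathcal R$, where

$$I_1=\iint_{y>x}\sqrt a\,\omega(\xi)V'(x)\Phi'(y),\qquad I_2=\iint_{y>x}\sqrt a\,\omega'(\xi)(V(x)-1)\Phi'(y).$$

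**Step 3: positivity.** This step uses convexity in the spirit of Córdoba and Córdoba (2003). Define the finite quantities

$$\mathcal D=\iint_{y>x}\sqrt a(1+a)^2\omega(\xi)\big(\Phi(y)-\Phi(x)\big)^2,\qquad\mathcal V=\int\omega\,(V-1)^2.$$

The function

$$B(x,y)=V(y)-V(x)-V(x)\big(\Phi(y)-\Phi(x)\big)$$

is comparable to $(\Phi(y)-\Phi(x))^2$, and $\partial_x\partial_yB=-V'(x)\Phi'(y)$. From $\partial_x\xi=-a$ and $\partial_y\xi=1+a$ we find

$$-\partial_x\partial_y\big(\sqrt a\,\omega(\xi)\big)=\sqrt a(1+a)\Big[\frac{1+3a}4\omega-\frac{1+4a}2\omega'+a\omega''\Big]\ge\frac18\sqrt a(1+a)^2\omega(\xi).$$

Integrate $I_1$ by parts in $y$ and then in $x$. The boundary terms vanish at infinity, and are $O(\sqrt{y-x})$ at the diagonal. We obtain $I_1\ge c\mathcal D$.

One integration by parts in $y$ gives

$$I_2=-\iint_{y>x}\sqrt a(1+a)\big(\omega''-\tfrac12\omega'\big)(\xi)\,(V(x)-1)\big(\Phi(y)-\Phi(x)\big).$$

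Since $\int_x^\infty\sqrt a\,\omega(\xi)\,dy\le C\omega(x)$, Cauchy–Schwarz gives $|I_2|\le C\delta\sqrt{\mathcal D\mathcal V}$. Hence

$$\mathcal D\le C\delta(\mathcal D+\mathcal V)+C\mathcal R.\tag{14}$$

**Step 4: control of $\mathcal V$.** By (11), every $x\in[0,\Lambda]$ is within $C$ of an atom $z$. The equation $U(z)=0$ gives

$$(V(x)-1)^2\le C\int\Big[\big(\Phi(x)-\Phi(x')\big)^2+e^{-d(x')}\Big]k(x'-z)\,dx'.$$

Here $k(x'-z)\le Ce^{-|x-x'|/2}$ for $x'<x$, and $k(x'-z)\le Ce^{-|x-x'|}$ for $x'>x$. In both cases

$$\omega(x)k(x'-z)\le Ce^{-|x-x'|/2}\,\omega(\max(x,x')).$$

Since $y-\xi=\log(1+a)$, the weight in $\mathcal D$ is at least $e^{-(y-x)/2}\omega(y)$. Outside $[0,\Lambda]$ we simply use $(V-1)^2\le C=Ce^{-d}$. Integrating against $\omega$ yields $\mathcal V\le C\mathcal D+C\mathcal R$.

**Step 5: conclusion.** The constants above do not depend on $\delta$. Fix $\delta$ small enough that (14) and step 4 give $\mathcal V\le C\mathcal R$. As $V$ is bounded and Lipschitz, $|V(x_0)-1|^3\le C\mathcal V$. Since $x_0$ was arbitrary, $|\Phi|\le Ce^{-\delta d/6}$ on $[0,\Lambda]$.

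On this interval $|\Phi''|\le C$. A difference quotient with step $e^{-\delta d/12}$ then gives $|\Phi'|\le Ce^{-\delta d/12}$. This proves (12) with $\gamma=\delta/12$; outside $[1,L^2]$ it follows from the boundedness of $Q$.

For part 2, set $t_0=(\alpha/\ell)^2$ and $s'=st_0$. The measure $s'\,d\nu$, in the variable $s'$, has Laplace transform $Q(tt_0)/t$. By (12) this tends to $3/(2t)$. The continuity theorem for Laplace transforms shows that $\nu$ converges vaguely to $\frac32\,ds'/s'$. Widths in $[\alpha,b\alpha]$ correspond to $s'\in[b^{-2},1]$, which has limiting mass $3\log b$. ∎

### A.5 Claim 3, part 3: lower bound

By (12), $Q(t)/t$ is a sum of $M^*$ exponentials that closely approximates $3/(2t)$. Such approximations are studied by Braess and Hackbusch (2005). The bound we need has a short direct proof.

Let $\tau=4\pi^2/(\gamma\log L)$ and $n=\lfloor\tau^{-1}\log L\rfloor$. For $0\le i<n$ put $t_i=L^{1/2}e^{i\tau}$. The matrix

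$$A_{ij}=2\sqrt{t_it_j}\int se^{-s(t_i+t_j)}d\nu=Q(t_i+t_j)\operatorname{sech}\frac{(i-j)\tau}2$$

has rank at most $M^*$. By (12), it is within $CnL^{-\gamma/2}$ in operator norm of $\frac32S$, where $S_{ij}=\operatorname{sech}((i-j)\tau/2)$.

By Poisson summation, the Toeplitz matrix $S$ has symbol

$$\frac{2\pi}\tau\sum_{l\in\mathbb Z}\operatorname{sech}\frac{\pi(\vartheta+2\pi l)}\tau\ge e^{-\pi^2/\tau}=L^{-\gamma/4}\qquad(|\vartheta|\le\pi).$$

Its least eigenvalue is thus at least $L^{-\gamma/4}$. For large $L$ the matrix $A$ is invertible, so $M^*\ge n\ge c\log^2L$. ∎

### A.6 Claim 3, part 3: upper bound

Let $s_1$ be an atom, and let $p$ be the number of atoms in $[s_1,2s_1]$. The atoms lie in $(L^{-2},C]$, so it suffices to prove $p\le C\log L$. Suppose that $p\ge C_1\log L$ for a large absolute $C_1$. Call a quantity *negligible* if its modulus is at most $L^Ce^{-cp}$. This property survives multiplication by fixed powers of $L$ and $p$.

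**Step 1: $\rho$ is small near $s_1$.** In the sector $|\arg\zeta|<7\pi/8$ we have $|P+\zeta|\ge c(P+|\zeta|)$. Therefore $|F(\zeta)|\le CF(|\zeta|)\le C|\zeta|^{1/2}$, and $\rho(\zeta)/\sqrt\zeta$ is analytic and bounded by $C$ there.

Divide it by the $p$ Blaschke factors $(\zeta^{4/7}-s_j^{4/7})/(\zeta^{4/7}+s_j^{4/7})$ of the atoms $s_j\in[s_1,2s_1]$. The bound is preserved, so for an absolute $\beta>0$,

$$|\rho(\zeta)|\le Ce^{-2\beta p}\qquad(|\zeta|=s_1,\ |\arg\zeta|\le3\pi/4).$$

Let $\Gamma$ be the upward-oriented contour consisting of this arc and the rays $\arg\zeta=\pm3\pi/4$, $|\zeta|\ge s_1$. Put $t_1=\beta p/s_1$, so that $c\le t_1\le CpL^2$. On the arc $|e^{\zeta t_1}|\le e^{\beta p}$, and on the rays $|e^{\zeta t_1}|=e^{-|\zeta|t_1/\sqrt2}$. Hence

$$\int_\Gamma(1+|\zeta|)\,|\rho(\zeta)e^{\zeta t_1}|\,|d\zeta|\quad\text{is negligible}.\tag{15}$$

**Step 2: cutting at $t_1$.** We have $\rho(\zeta)=\kappa\sqrt\zeta-\mathbf EP^{-1}+\mathbf E(P+\zeta)^{-1}$. Hankel's formula and the residue theorem give

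$$f(t):=w(t)-c_0t^{-3/2}=\frac1{2\pi i}\int_\Gamma\rho(\zeta)e^{\zeta t}d\zeta\qquad(t>0).$$

By (15), $f(t_1)$ and $f'(t_1)$ are negligible.

Define $\rho_+(s)=\int_{t_1}^\infty e^{-st}f(t)\,dt$. For $0<s\le s_1/2$, shrink the radius of the arc below $s$, integrate over $t$, and move the contour back across the pole at $s$. This yields

$$\rho_+(s)=\rho(s)+\frac1{2\pi i}\int_\Gamma\rho(\zeta)\frac{e^{(\zeta-s)t_1}}{s-\zeta}\,d\zeta.$$

So $\rho_+-\rho$ and its derivative are uniformly negligible on $(0,s_1/2]$. For $s\ge s_1/2$, the bound $|f|\le Ct^{-3/2}$ gives $|\rho_+|+|\rho_+'|\le Ce^{-st_1}/s$. This is negligible, as is its integral over that range.

**Step 3: an integral that optimality bounds above.** Let

$$I=\int_{t_1}^\infty f(t)\Big(t\psi'''(t)-\frac{2\psi'(t)}t\Big)dt.$$

We have $\psi'''(t)=\int s^3e^{-st}d\nu$ and $\psi'(t)/t=\int_0^\infty e^{-st}W(s)\,ds$, where $W(s)=L^{-2}+\int_{(0,s]}s'\,d\nu(s')$. Therefore

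$$I=-\int s^3\rho_+'(s)\,d\nu-2\int_0^\infty\rho_+(s)W(s)\,ds.$$

Here $0\le W\le C$ and $\int s^3d\nu\le C$. Also $\rho'=0$ at the atoms and $\rho\ge0$ everywhere. Step 2 gives

$$I\le L^Ce^{-cp}.\tag{16}$$

**Step 4: a lower bound on the same integral.** Put $\phi=\log(t^{3/2}w/c_0)$ and $G=e^\phi-1-\phi\ge0$. Since $\psi'=\frac3{2t}-\phi'$, the integrand of $I/c_0$ is the left side of the identity

$$(e^\phi-1)\big(2t^{-5/2}\phi'-t^{-1/2}\phi'''\big)=\tfrac{25}8t^{-7/2}G+\tfrac12t^{-1/2}\psi'e^\phi\phi'^2+Z',$$

where

$$Z=\tfrac54t^{-5/2}G-(e^\phi-1)\big(t^{-1/2}\phi''+\tfrac12t^{-3/2}\phi'\big)+\tfrac12t^{-1/2}e^\phi\phi'^2.$$

The identity is checked by differentiating $Z$. The first two terms on its right side are nonnegative.

On $[t_1,\infty)$ the functions $e^\phi,\phi',\phi''$ are bounded and $G=O(t)$, so $Z(\infty)=0$. At $t_1$, the function $e^\phi-1=t^{3/2}f/c_0$ and its derivative are negligible. For large $C_1$ they are less than $\frac12$ in modulus, so $\phi(t_1)$, $\phi'(t_1)$ and $Z(t_1)$ are negligible too.

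Finally, (9) gives $e^\phi\le Ce^{-t/(2L^2)}$, so $G\ge1$ for $t\ge CL^2$. Combining the identity with (16),

$$c\,(pL^2)^{-5/2}\le\int_{t_1}^\infty t^{-7/2}G\,dt\le L^Ce^{-cp}.$$

This is impossible when $C_1$ is large enough. ∎

### A.7 Proof of Claim 4

With $H=(2\pi)^{m/2}\bar hT$, the constraints (2) read $\sum_jn_j\sqrt{\det R_j}\le H$ and $\sum_jn_j\le\bar n$.

**Part 1.** Write $R_j=s_jR$ with $\det R=1$, and let $S=\sum_jN_js_j$. Simultaneous diagonalization gives $\operatorname{tr}(\Sigma_0^{-1}+SR)^{-1}=\sum_ia_i/(b_i+S)$ with $a_i,b_i>0$. The MMSE is therefore a fixed positive mixture over $t$ of

$$\mathbf Ee^{-tS}=\exp\Big(-\sum_jn_jf_t(s_j^{m/2})\Big),\qquad f_t(y)=1-e^{-ty^{2/m}}.$$

For $m\ge2$ the function $f_t$ is concave and increasing, with $f_t(0)=0$. Jensen's inequality gives $\sum_jn_jf_t(s_j^{m/2})\le\bar nf_t(H/\bar n)$. The single type that saturates both constraints attains this bound for every $t$.

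**Part 2, lower bound.** Let $(n,R)$ be a type with the largest expected count. All other types are silent with probability at least $e^{-(1-1/M)\bar n}$. The least eigenvalue $\lambda_{\min}$ of $R$ is at most $(H/n)^{2/m}$, so

$$n\lambda_{\min}\le\bar n^{1-2/m}H^{2/m},$$

which is a constant multiple of $T$. By Jensen's inequality, the error conditional on this event is at least $(\|\Sigma_0^{-1}\|+n\lambda_{\min})^{-1}\ge a/T$.

**Part 2, upper bound.** Choose pairwise non-parallel unit vectors $u_1,\dots,u_M$. Set

$$n_j=\bar n/M,\qquad R_j=A(I-u_ju_j^{\mathsf T})+A^{1-m}(H/\bar n)^2u_ju_j^{\mathsf T}.$$

Both constraints hold. For $i\ne j$, the least eigenvalue of $R_i+R_j$ tends to infinity with $A$. The error therefore tends to zero on the event that at least two types fire. The complementary event has probability at most $Me^{-(1-1/M)\bar n}$, and on it the error is at most $\operatorname{tr}\Sigma_0$. ∎
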